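# Hardness of Distance-Optimal Multi-Agent Path Finding in the Three-Row Sliding Puzzle

Claude

*Autonomous unpublished manuscript*

## Abstract

In distance-optimal multi-agent path finding (MAPF), agents on a graph must reach their targets without collisions while minimizing the total distance traveled. The sum $d^*$ of their start–target distances is a lower bound on this cost. Geft and Halperin showed that deciding whether $d^*$ is attained is NP-hard on grids with three rows, using obstacles and many empty vertices. We ask what remains of this hardness when both are taken away, so that the instance is an ordinary sliding puzzle and $d^*$ is its Manhattan distance.

We show that deciding whether a $3\times m$ sliding puzzle with one empty vertex can be solved in exactly $d^*$ moves is NP-complete. To our knowledge, this is the first hardness result for the puzzle on boards of constant height, and the first for exactness of the Manhattan distance in the puzzle on any rectangular board. Our reduction is linear, so it excludes running time $2^{o(m)}$ under the Exponential Time Hypothesis. It also applies to fully occupied $3\times m$ grids on which agents rotate along cycles. For the one-hole puzzle, three rows is the exact threshold: on two rows, we decide whether $d^*$ is attained in polynomial time.

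**Table 1.** Settings in which distance-optimal MAPF has been proved NP-hard.

| Paper | Graph | Empty vertices | Motion |
|---|---|---|---|
| Goldreich [8] | general | 1 | sequential |
| Ratner and Warmuth [15]; Demaine and Rudoy [4] | square grid, no obstacles | 1 | sequential |
| Yu and LaValle [18] | general | 0 | parallel |
| Yu [17] | planar | many | both |
| Geft and Halperin [7] | three rows, with obstacles | many | both |
| Geft [6] | trees, including comb-like subgrids | many | both |
| **this work** | **three rows, no obstacles** | **1** | **sequential** |
| **this work** | **three rows, no obstacles** | **0** | **parallel** |

## 1 Introduction

Robots in warehouses and dense storage systems often share a narrow grid with little room to spare. A basic question about such a system is whether the robots really get in each other's way, or whether a suitable schedule lets every one of them follow a shortest path. We call such a schedule a *direct plan*.

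The same question arises in heuristic search. A sliding puzzle has a direct plan exactly when its Manhattan distance heuristic is exact, which is what the first iteration of IDA* tests [13]. Positions with direct plans also serve as benchmarks whose optimum is known [2].

Geft and Halperin [7] proved that it is NP-hard to decide whether a direct plan exists on a grid with three rows. Their agents choose routes around obstacles and travel through long empty stretches. A $3\times m$ sliding puzzle offers neither feature. All motion is produced by the walk of a single hole, and in a direct plan every agent that the hole displaces must get closer to its target. One might expect so constrained a walk to be easy to find. We show that this is true for two rows and, unless P = NP, false for three.

**Previous work.** Goldreich [8] proved NP-hardness for one empty vertex on general graphs. Ratner and Warmuth [15] proved it for the $(n^2-1)$-puzzle, where they also excluded a constant additive error. Demaine and Rudoy [4] gave a shorter NP-hardness proof. Both grid reductions use boards that grow in both dimensions, and neither paper states a result about direct plans. In [4], the budget mostly pays for moving the hole along a Steiner tree and undoing those moves.

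For parallel motion, Yu and LaValle [18] treated fully occupied general graphs, and Yu [17] treated planar graphs with several empty vertices. Geft and Halperin [7] reached grids with three rows by a linear reduction. Geft [6] recently strengthened the NP-hardness to subdivided stars and to comb-like trees that embed in the grid. These last two grid results rely on obstacles and on many empty vertices. On the positive side, the problem is fixed-parameter tractable in the number of agents on obstacle-free grids [5] and on subgrids of bounded height [3]. Table 1 compares the hardness results.

Obstacles are easy to remove, by the standard device of replacing each one with an agent that starts at its target. The difficulty lies in removing the empty space. With one hole, an agent can travel far only if the hole keeps returning to it, and every return displaces other agents irreversibly.

**Contribution.** We prove the following for obstacle-free grids with $m$ columns.

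1. With three rows, one empty vertex and sequential motion, deciding whether a direct plan exists is NP-complete. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(m)}$. The same holds with three rows, no empty vertex and parallel motion (Corollary 1).
2. For the three-row sliding puzzle with its standard goal and any fixed $\varepsilon>0$, it is NP-hard to distinguish optimum $d^*$ from optimum at least $d^*+m^{1-\varepsilon}$. Exactness of the Manhattan distance is also NP-complete for the $(n^2-1)$-puzzle (Corollary 2).
3. With two rows, one empty vertex and sequential motion, the existence of a direct plan can be decided in time $O(m^3)$ (Theorem 3).

From [7] we take the budget $d^*$ and the idea of sending agents along a corridor from one group of gadgets to another. Our gadgets work differently. The top and bottom rows form a conveyor belt, and a bit is stored in the order of two neighbors on the belt. A counting identity then turns the start and target configurations into local equations on these bits.

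Two further ingredients have precedents. Agents cannot pass each other within a row, which is the observation behind the linear-conflict heuristic [9]. Solving the puzzle with a hole that circulates in one direction was studied in [1].

**Organization.** Section 2 gives the definitions and Section 3 recalls the ETH. Section 4 proves the hardness of an auxiliary balancing problem, which Section 5 realizes on three rows. Section 6 gives the algorithm for two rows.

## 2 Terminology

An instance $M$ consists of a graph and a set of agents. Each agent $r$ has a start $s(r)$ and a target $t(r)$. The starts are distinct, and so are the targets. Our graphs are always full rectangular grids, and we call their vertices *cells*. A *configuration* places the agents on distinct cells.

**Sequential and parallel motion.** In a *sequential* plan, each step moves one agent to an adjacent empty cell. In a *parallel* plan, any number of agents may move to adjacent cells in one step, provided that no two end in the same cell or exchange cells. In particular, agents may rotate along a fully occupied cycle. A *sliding puzzle* is an instance with sequential motion and exactly one empty cell, the *hole*.

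**Distance cost and direct plans.** The *cost* of a plan is the total number of edges traversed by the agents. It is at least
$$d^*(M)=\sum_r d(s(r),t(r)),$$
where $d$ is the grid distance. A plan of cost $d^*(M)$ is *direct*. Equivalently, no agent moves both left and right, and no agent moves both up and down.

**Distance-Optimal MAPF:** Given $M$ and a budget, is there a plan whose cost is within the budget?

**Direct MAPF:** The special case in which the budget is $d^*(M)$.

Direct MAPF is in NP, since a direct plan has polynomially many moves.

**Remark: order within a row.** Two agents keep their left-to-right order for as long as both stay in the same row. We use this throughout without further comment.

## 3 Linear Reductions and the Exponential Time Hypothesis

For a 3-SAT formula $\phi$, let $|\phi|$ be the number of variables plus the number of clauses. By the Sparsification Lemma, the ETH can be stated as follows.

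**Exponential Time Hypothesis [11, 12].** 3-SAT cannot be solved in time $2^{o(|\phi|)}$.

A polynomial-time reduction that outputs a grid with $m=O(|\phi|)$ columns therefore excludes running time $2^{o(m)}$ under the ETH.

We reduce from 1-in-3-SAT [16], in which a clause $E(a,b,c)$ requires exactly one of its three literals to be true. The standard reduction from 3-SAT replaces $a\lor b\lor c$ by
$$E(\bar a,z_1,z_2)\land E(z_2,b,z_3)\land E(z_3,z_4,\bar c),$$
where $z_1,\dots,z_4$ are new variables. This reduction is linear. From now on, $\phi$ is a 1-in-3-SAT formula.

## 4 Port Balancing

We begin with the intuition for the auxiliary problem. Agents will move right along the top row and left along the bottom row. Short segments of the middle row, called bays, take in agents from one of these rows and release agents into the other. A bay has some freedom in where it does so, and this affects the place that a released agent gets in its new row. That place is dictated by the targets. Any change in the behavior of a bay must therefore be offset by a change in the order of the agents on the top row. The following definitions record these offsets.

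A *blueprint* consists of bays and packets.

- Each *bay* has a *side*, left or right, and a *width* $k\in\{2,3\}$. It has $k$ *ports*, numbered $1,\dots,k$, which inherit its side.
- The ports are partitioned into *packets*. A packet consists of one port called its *hub* and an ordered list of at most two ports of the opposite side, called its *spokes*.
- The packets are ordered from left to right. The ports $k,\dots,1$ of each bay lie in different packets and appear in this left-to-right order.

A *setting* $\omega$ gives each port $\pi$ a *weight* $w(\pi)$ and a *value* $\ell(\pi)$, subject to two rules.

- The vector of weights of a bay of width $k$, called its *mode*, belongs to $W_k$, where
$$W_2=\{(0,1),(1,0)\},\qquad W_3=\{(0,1,2),(1,0,2),(2,0,1),(2,1,0)\}.$$
- Spokes have value 0 or 1. If a packet has two spokes, the value of the first is at least that of the second. The value of a hub is the sum of the values of its spokes.

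The *load* of $\pi$ is $w(\pi)+\ell(\pi)$. The ports of a bay have *demands* $(1,1)$ if its width is 2, and $(2,1,2)$ if its width is 3. A port is *balanced* if its load equals its demand.

We now build a blueprint from $\phi$. For each gadget, we describe the values that are possible when all of its ports are balanced.

**Clause gadgets.** Take a bay of width 3 and make its ports the hubs of three packets. Port 1 has spokes $(u_1,u_2)$, port 2 has one spoke $e$, and port 3 has spokes $(v_1,v_2)$. These spokes are the *terminals* of the gadget. They will be ports of the wires described below.

Subtracting the modes from the demands shows that the possible values of the three hubs are $(2,0,0)$, $(1,1,0)$, $(0,1,1)$ and $(0,0,2)$. Hence the possible values of $(u_1,u_2,e,v_1,v_2)$ are exactly
$$11000,\qquad 10100,\qquad 00110,\qquad 00011. \tag{1}$$
In all four, $u_1\ne v_1$. We call $u_2,e,v_2$ the *inputs*. Exactly one input has value 1, and it can be any of the three.

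**Copy gadgets.** A copy gadget is a clause gadget without the spoke $e$. Port 2 then has value 0, so the possible values are exactly those with
$$u_1=u_2\ne v_1=v_2. \tag{2}$$

**Wires.** The two ports of a bay of width 2 can be balanced exactly when their values are 0 and 1, in either order. A *wire* is a chain of such bays on alternating sides. Consecutive bays are joined by a *link*, which is a packet consisting of one port of each. The two ports of a link have equal values. The two remaining ports, at the ends of the chain, serve as terminals.

To join terminals of gadgets on opposite sides we use two bays, which forces the terminals to be equal. To join terminals of gadgets on the same side we use three bays, which forces them to differ. A wire imposes no other condition.

**The construction.** Each clause gets two clause gadgets, one on each side. In each of them, we wire $u_1$ to $v_1$.

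Each occurrence of a variable gets a copy gadget on the left. We arrange the copy gadgets of each variable in a cycle and wire $u_1$ of each to $v_1$ of the next.

Finally, each occurrence is assigned its own input in both gadgets of its clause. For a positive occurrence, we wire $u_2$ of its copy gadget to the input on the right and $v_2$ to the input on the left. For a negative occurrence, we exchange the roles of $u_2$ and $v_2$.

We order the packets in any way that meets the requirement for the bays of width 3. The two ports of each bay of width 2 lie in different packets, and we number them to agree with this order. The blueprint has $O(|\phi|)$ ports.

**Theorem 1.** *Some setting balances all ports if and only if $\phi$ is satisfiable. In either case, one can compute in polynomial time a setting $\omega_L$ that balances all left ports and a setting $\omega_R$ that balances all right ports.*

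*Proof.* Suppose that all ports are balanced. By (2) and the wires along the cycle, $u_1$ has the same value in all copy gadgets of a variable. Assign this value to the variable. The wires then give both inputs of each occurrence the truth value of its literal. By (1), every clause has exactly one true literal.

Conversely, a satisfying assignment prescribes values for the copy gadgets and the inputs in the same way. By (1), these extend to the clause gadgets with $u_1\neq v_1$. The condition of every wire holds, so all ports can be balanced.

To obtain $\omega_R$, first balance each bay of width 3 separately, using (1) or (2). Every right bay of width 2 has a port in a link, and every link contains exactly one right port. We can therefore choose the values of the links, independently for each such bay, so that its two ports get different values. Choose its mode to balance them, and choose the remaining modes arbitrarily. The setting $\omega_L$ is obtained symmetrically. ∎

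## 5 Distance-Optimal MAPF on Three Rows

We associate with every setting $\omega$, balanced or not, a direct plan $\Pi_\omega$ from a configuration $S_\omega$ to a configuration $T_\omega$. It will turn out that $S_\omega$ records exactly the loads of the left ports, and $T_\omega$ those of the right ports. Our instance asks to go from $S_{\omega_L}$ to $T_{\omega_R}$.

The columns are numbered $-L,\dots,L$, and $o$ is the bottom cell of column 0. We treat two versions together. In the *sequential version*, $o$ is the only empty cell in the configurations we define. In the *parallel version*, no cell is empty.

**Layout.** Choose $h=O(|\phi|)$ so that the columns $-h,\dots,h$ have room for one agent per port, with at least five more agents before, between and after the packets.

Represent each bay of width $k$ by $k$ consecutive cells of the middle row. The right bays lie in columns $h+1,\dots,H$ and the left bays in columns $-H,\dots,-h-1$, with no two bays adjacent and $H=O(|\phi|)$. The cells of a bay are numbered $0,\dots,k-1$ *outward*, that is, away from column 0. We call the columns $-H,\dots,H$ the *core*.

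Let $N=3H$ and $L=H+6N$. A side with $n$ ports also gets $2N-n$ *rungs*. These are the middle cells of the columns on that side with absolute value $H+2N+2j$, for $j=1,\dots,2N-n$. A *passage* is a bay or a rung.

**Rounds.** Choose a passage on each side, and in each an *entry cell* and an *exit cell*, possibly equal. These determine a clockwise cycle, as in Figure 1. It runs right along the top row, down into the right entry cell, along that passage to its exit cell, and down to the bottom row. It then runs left, up into the left entry cell, along that passage to its exit cell, and up to the top row.

In a *round*, every agent on the cycle advances to the next cell, skipping $o$ in the sequential version. In the parallel version this is one rotation. In the sequential version it is the result of moving the hole once around the cycle, counterclockwise. We say that the round *visits* the two passages. Each of them takes in one agent and releases another.

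```
top      . . > > > > > > > > > > > > > v . . .
middle   # # ^ < # # # # # # # # # # # > v # #
bottom   . . . ^ < < < < < o < < < < < < < . .
```

**Figure 1.** A round visiting two bays of width 2. Arrows show the motion of the agents. Agents marked `.` rest during this round, and agents marked `#` never move.

**Operating a bay.** A bay of width $k$ has *outbound* agents $y_1,\dots,y_k$, which start in its cells $0,\dots,k-1$. It has *inbound* agents $x_1,\dots,x_k$, whose targets are its cells $k-1,\dots,0$. Its $i$-th visit is meant to release $y_i$ from an exit cell $p_i$ and take in $x_i$ at an entry cell $q_i$.

Table 2 lists one way of doing so for each mode, with the weight of port $i$ equal to $p_i+q_i$. In every line of the table, inbound agents move only outward and outbound agents only inward.

**Table 2.** Contents of a bay, listed outward, before and after each visit.

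| Contents | $(p_i,q_i)$ | Mode |
|---|---|---|
| $y_1y_2\to x_1y_2\to x_2x_1$ | $(0,0),(1,0)$ | $(0,1)$ |
| $y_1y_2\to y_2x_1\to x_2x_1$ | $(0,1),(0,0)$ | $(1,0)$ |
| $y_1y_2y_3\to x_1y_2y_3\to x_2x_1y_3\to x_3x_2x_1$ | $(0,0),(1,0),(2,0)$ | $(0,1,2)$ |
| $y_1y_2y_3\to y_2x_1y_3\to x_2x_1y_3\to x_3x_2x_1$ | $(0,1),(0,0),(2,0)$ | $(1,0,2)$ |
| $y_1y_2y_3\to y_2y_3x_1\to x_2y_3x_1\to x_3x_2x_1$ | $(0,2),(0,0),(1,0)$ | $(2,0,1)$ |
| $y_1y_2y_3\to y_2y_3x_1\to y_3x_2x_1\to x_3x_2x_1$ | $(0,2),(0,1),(0,0)$ | $(2,1,0)$ |

The *signal* of port $i$ is whichever of $x_i,y_i$ uses the top row. Thus a *right signal* is an inbound agent of a right bay, and a *left signal* is an outbound agent of a left bay.

**The middle configuration.** We define $\Pi_\omega$ starting from its configuration $C_\omega$ at half time. In $C_\omega$, the top cells of columns $-h,\dots,h$ hold the signals, packet by packet. The other agents in these cells are *separators*. There are at least five separators before, between and after the packets, and their cells do not depend on $\omega$.

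Within a packet whose hub is a left port, the spokes' signals stand in their listed order from left to right. The hub's signal stands to the right of exactly those whose value is 1. A packet whose hub is a right port is arranged as the mirror image. In both cases, a spoke has value 1 exactly when, of the signals of that spoke and its hub, the left signal stands to the right of the right signal.

Each right bay holds its outbound agents at their starts. Each left bay holds its inbound agents at their targets. Every other cell, except $o$ in the sequential version, holds a further agent, the same one for all $\omega$.

**The second phase.** From $C_\omega$ we perform $N$ rounds. On the left, they visit the $N$ innermost rungs in outward order.

On the right, call a signal *ready* if it stands directly above the entry cell that the mode of its bay prescribes for it. If some right signal is ready, the round performs the prescribed visit for the leftmost one. Otherwise it visits the next of the $N-n_R$ outermost right rungs, in outward order, where $n_R$ is the number of right ports. The resulting configuration is $T_\omega$.

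**Reflection and the first phase.** By *reflection* we mean mirroring the grid in column 0 and reversing time. This maps rounds to rounds. It exchanges the sides, entry and exit cells, and inbound and outbound agents. It also reverses the order of the packets and the numbering of the ports of each bay. It permutes the lines of Table 2, and it preserves the weight and value of every port.

The first phase consists of $N$ rounds ending in $C_\omega$. It is the reflection of the second phase of the reflected construction. Its initial configuration is $S_\omega$, and $\Pi_\omega$ is the first phase followed by the second. By this definition, every statement that we prove about the right side has a counterpart about the left side.

**Lemma 1.**

*(a) The plan $\Pi_\omega$ is well defined. It visits every rung once and operates every bay according to its mode.*

*(b) The plan $\Pi_\omega$ is direct.*

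*(c) The top and middle rows of $S_\omega$ and of $T_\omega$ do not depend on $\omega$. Neither does the order of the bottom row of $T_\omega$ once the outbound agents of right bays are omitted.*

*Proof.* (a) Consider the second phase. A ready signal is either taken in or does not move, so no right signal passes its entry cell. Consecutive signals of a bay have at least five separators between them. They therefore become ready in the order $x_1,\dots,x_k$, each after the previous one has been taken in.

A round that visits a right rung advances all right signals still on the top row. Each signal needs fewer than $2H$ such moves, and $2H\le N-n_R$. Hence all $n_R$ visits to right bays take place before the rungs run out. The other $N-n_R$ rounds use exactly the allotted right rungs. By reflection, the first phase operates the left bays and visits the remaining rungs.

(b) Outside the core, an agent moves at most one column per round, and there are $2N$ rounds. Hence:

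$(*)$ *In $\Pi_\omega$, no agent is in the core at one time and in the column of a rung at another.*

It follows that an agent released by a passage never enters a passage afterward. Indeed, it could only enter one on the other side, so $(*)$ excludes all cases involving a rung. Right bays take in only right signals, which stay on the top row throughout the first phase. Left bays are not visited after the first visit to a right bay.

Also, an agent that enters a passage stays in it. So each agent makes at most one vertical move. Agents that use the top row move horizontally only to the right, including inside bays. Agents that use the bottom row move horizontally only to the left. Thus the plan is direct.

(c) In the second phase, the columns right of the core are affected only by rounds that visit right rungs. On each side, the sequence of rungs visited is the same for all $\omega$. By $(*)$, the same agents leave and join the top and bottom rows at the rungs, at the same places in the order, whatever $\omega$ is.

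There are only two other changes to the orders of these rows. All right signals leave the top row, which erases the dependence of that row on $\omega$. The outbound agents of right bays join the bottom row. Since the final contents of the bays are fixed, the claims about $T_\omega$ follow. The claim about $S_\omega$ follows by reflection. ∎

**The instances.** For two settings $\omega',\omega''$, let $M(\omega',\omega'')$ be the instance with start configuration $S_{\omega'}$ and target configuration $T_{\omega''}$. It has the following properties.

- **(P1)** Each middle cell outside the passages holds a *wall*, an agent that starts at its target.
- **(P2)** Every other agent either starts and ends on the top row, starts and ends on the bottom row, or is inbound or outbound for one passage. For a right passage, inbound agents go from the top row to the passage, and outbound agents go from the passage to the bottom row. For a left passage, top and bottom are exchanged.
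- **(P3)** An agent that starts or ends on the top row has its target weakly right of its start. An agent that starts or ends on the bottom row has its target weakly left of its start.

For $\omega'=\omega''$, these were shown in the proof of Lemma 1. Part (c) of that lemma extends them to all pairs, except for the second half of (P3). For that half, note that such an agent is not a signal, so it has the same cell in $C_{\omega'}$ and $C_{\omega''}$. Its start is weakly right of that cell and its target is weakly left of it.

We now examine an arbitrary direct plan for $M(\omega',\omega'')$.

**Lemma 2.** *Apart from idle steps, every direct plan for $M(\omega',\omega'')$ is a sequence of rounds. Each passage is visited as many times as it has cells.*

*Proof.* Walls never move. By (P2), the only vertical moves are one for each inbound or outbound agent. Since it cannot pass a wall, such an agent makes this move into or out of its own passage. So vertical moves go down at right passages, go up at left passages, and occur nowhere else. By (P3), moves along the top row go right and moves along the bottom row go left.

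In the sequential version, the hole moves opposite to the agents and never immediately reverses a step. Its walk therefore obeys these rules.

- On the bottom row it moves right, or up into a right passage.
- In a right passage it moves sideways in one direction for zero or more steps, and then up.
- On the top row it moves left, or down into a left passage.
- In a left passage it moves sideways in one direction for zero or more steps, and then down.

A walk from $o$ to $o$ that obeys these rules is a sequence of rounds.

In the parallel version, the moves of one step form disjoint cycles, none of length two. Traversed backward, each cycle obeys the same rules. It is therefore the cycle of a round and contains $o$. Hence each non-idle step is a single round.

Finally, each visit to a passage takes in one of its inbound agents, and the passage has one such agent per cell. ∎

From now on we look at configurations only between rounds. Let $z$ be an outbound agent of a left passage and $x$ an inbound agent of a right passage. We say that $z$ *leads* $x$ if at some time both are on the top row with $z$ to the right of $x$. This notion is invariant under reflection.

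Give a spoke the value 1 if, of the signals of that spoke and its hub, the left signal leads the right signal. Otherwise give it the value 0. Give each hub the sum of the values of its spokes.

**Lemma 3.** *In every direct plan for $M(\omega',\omega'')$, each bay follows a line of Table 2. The resulting modes, together with the values just defined, form a setting.*

We call this the setting *induced* by the plan. Note that $\Pi_\omega$ induces $\omega$.

*Proof.* Consider a right bay in columns $c,\dots,c+k-1$. At least five separators stand between $x_{i+1}$ and $x_i$. If $x_{i+1}$ reached column $c$ while $x_i$ was still on the top row, then $x_i$ would have passed its target. So the $i$-th visit takes in $x_i$.

Just after the $i$-th visit, none of these separators is beyond the bay. Just before the next visit, they are all right of column $c$, so at least three are beyond the bay. Thus at least three rounds in between visit a right passage farther out. Each of these rounds moves the agent released in the $i$-th visit to the left, as long as it is in a positive column. That agent is therefore left of the bay when the next one is released.

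Hence the outbound agents end up from left to right in their order of release. The same argument applies to $\Pi_{\omega''}$, which has the same target configuration and releases $y_1,\dots,y_k$ in this order. So our plan also releases $y_i$ in the $i$-th visit.

The bay ends with contents $x_k\cdots x_1$, so each $x_i$ must be placed on the inner side of all earlier inbound agents. There are $k$ places for $x_1$. The only further choice occurs when $k=3$ and $y_3$ is on the inner side of $x_1$, in which case $x_2$ may go on either side of $y_3$. These possibilities are exactly the lines of Table 2. Left bays follow by reflection.

It remains to check the inequality between two spokes. Let the hub have a left signal $z$, and let the first and second spokes have signals $x$ and $x'$. Then $x$ starts left of $x'$. Suppose that $z$ leads $x'$. Just after $z$ joins the top row, $x'$ is to its left, in a negative column. So $x$ cannot yet have reached its bay, and $z$ leads $x$ too. The case of a right hub follows by reflection. ∎

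The next lemma is the counting identity. Let $\pi$ be port $i$ of a right bay, with outbound agent $y=y_i$. Call another right bay *nearer* if it is closer to column 0. Define $\beta_\omega(\pi)$ as the number of agents to the right of $y$ on the bottom row of $T_\omega$, not counting outbound agents of nearer bays.

**Lemma 4.** *For every right port $\pi$ there is a number $\kappa(\pi)$, independent of $\omega'$ and $\omega''$, such that the setting induced by any direct plan for $M(\omega',\omega'')$ satisfies*
$$w(\pi)+\ell(\pi)+\beta_{\omega''}(\pi)=\kappa(\pi).$$

*Proof.* Let $\pi$ be port $i$ of a bay in columns $c,\dots,c+k-1$. The $i$-th visit takes in $x=x_i$ at column $c+q_i$ and releases $y=y_i$ at column $c+p_i$.

Let $\lambda$ and $\lambda'$ be the numbers of earlier and later rounds, respectively, that visit a right passage farther out. By Lemma 2, $\Lambda=\lambda+\lambda'$ is the total number of cells of those passages.

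*Counting on the top row.* Let $\alpha$ be the number of agents that start on the top row to the right of $x$, not counting inbound agents of nearer bays. By Lemma 1(c), $\alpha$ does not depend on the settings. Let $I$ be the number of agents that lead $x$.

Consider the top row just before the visit. No inbound agent of a nearer bay is right of $x$, since it would have passed its target. The agents right of $x$ are therefore the $\alpha+I$ agents just counted, less those that have left the row. Those are $x_1,\dots,x_{i-1}$ and the $\lambda$ agents taken in farther out. Hence
$$L-(c+q_i)=\alpha+I-(i-1)-\lambda. \tag{3}$$

*Counting on the bottom row.* We first show that no agent leaves the bottom row from the right of $y$. Let $g$ be the agent in the bottom cell of column 1 of the middle configurations. It starts and ends on the bottom row. In each of $\Pi_{\omega'}$ and $\Pi_{\omega''}$, its column is at least 1 during the first phase and at most 1 during the second. By $(*)$, it never reaches the column of a rung.

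Thus all inbound agents of left passages are left of $g$ in $S_{\omega'}$, and $y$ is right of $g$ in $T_{\omega''}$. In our plan, these orders hold whenever the agents concerned are on the bottom row. Only inbound agents of left passages leave that row, which proves the claim.

Now consider the bottom row just after the visit. No outbound agent of a nearer bay is right of $y$, since such agents never move right. So $\beta_{\omega''}(\pi)$ counts the agents now right of $y$, together with $y_{i+1},\dots,y_k$ and the $\lambda'$ agents released farther out in later rounds. Hence
$$L-(c+p_i)=\beta_{\omega''}(\pi)-(k-i)-\lambda'. \tag{4}$$

Adding (3) and (4) eliminates the time of the visit:
$$w(\pi)+I+\beta_{\omega''}(\pi)=2(L-c)+\Lambda+k-1-\alpha. \tag{5}$$

*The agents that lead $x$.* Exactly $\ell(\pi)$ signals of the packet of $x$ lead $x$. Let $z$ be any outbound agent of a left passage that is not in this packet.

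Suppose first that $z$ is a signal of a packet farther right, and take a separator between the two packets. Then $x$ starts left of the separator and $z$ ends right of it. When $z$ joins the top row, the separator is therefore in a negative column. So $x$ has not reached its bay, and $z$ leads $x$.

Otherwise, take the separator immediately left of the packet of $x$. Then $x$ starts right of it and $z$ ends left of it. (If $z$ comes from a rung, this follows from $(*)$.) So $z$ does not lead $x$.

Thus $I-\ell(\pi)$ is the number of left ports in packets to the right of that of $\pi$. This depends only on the blueprint, and the lemma follows from (5). ∎

We can now prove that the construction is correct. Let $M=M(\omega_L,\omega_R)$, with the settings from Theorem 1.

**Theorem 2.** *In both versions, $M$ has a plan of cost $d^*(M)$ if and only if $\phi$ is satisfiable.*

*Proof.* Applying Lemma 4 to $\Pi_\omega$ shows that, for every setting $\omega$ and right port $\pi$,
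$$\text{the load of }\pi\text{ under }\omega\text{ is }\kappa(\pi)-\beta_\omega(\pi). \tag{6}$$

Suppose that $\phi$ is satisfiable, and let $\omega$ balance all ports. Then $\omega$ and $\omega_R$ have the same loads on the right. By (6), $\beta_\omega=\beta_{\omega_R}$.

These numbers determine the target configuration. Indeed, by Lemma 1(c), only the places of the outbound agents of right bays in the bottom row are in question. Insert these agents into the known order of the others bay by bay, starting with the outermost bay. Once the agents of a bay have been inserted, $\beta$ gives their exact ranks from the right in the current list. So each insertion is determined, and $T_\omega=T_{\omega_R}$.

By reflection, $S_\omega=S_{\omega_L}$. Hence $\Pi_\omega$ is a direct plan for $M$.

For the other direction, let $\omega$ be the setting induced by a direct plan for $M$. By Lemma 4, the load of a right port $\pi$ under $\omega$ is $\kappa(\pi)-\beta_{\omega_R}(\pi)$. By (6), this is its load under $\omega_R$, which is its demand. By reflection, the left ports are balanced as well. Theorem 1 now shows that $\phi$ is satisfiable. ∎

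The grid has $2L+1=O(|\phi|)$ columns, and $M$ is computed by simulating $O(|\phi|)$ rounds. A shortest path stays in the rectangle spanned by its endpoints. We may therefore add rows and columns around the grid, filled with walls or empty cells, without changing the answer. This gives our main result.

**Corollary 1.** *On obstacle-free $3\times m$ grids, Direct MAPF is NP-complete and Distance-Optimal MAPF is NP-hard. Unless the ETH fails, neither can be solved in time $2^{o(m)}$. This holds for sequential motion with one empty vertex and for parallel motion with none. It also holds for any larger fixed number of rows or of empty vertices.*

A sliding puzzle has the *standard goal* if the hole must end in the bottom right corner and the agents must end in reading order. The second condition is only a matter of naming the agents.

**Corollary 2.** *Consider sliding puzzles with the standard goal.*

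*(a) Direct MAPF is NP-complete on $3\times m$ boards and on square boards.*

*(b) For every fixed $\varepsilon>0$, it is NP-hard to distinguish $3\times m$ puzzles with optimum $d^*$ from those with optimum at least $d^*+m^{1-\varepsilon}$.*

*Proof.* (a) Take the sequential version of $M$. In the start configuration, slide the hole along the bottom row to the left corner. In the target configuration, slide it to the right corner. The resulting instance $M'$ still satisfies (P1)–(P3), so in a direct plan its hole obeys the rules in the proof of Lemma 2.

By those rules, the first $L$ moves bring the hole straight to $o$, and the last $L$ moves take it straight from $o$ to the right corner. The moves in between form a direct plan for $M$. Conversely, adding these $2L$ moves to a direct plan for $M$ keeps it direct, since they are leftward moves of agents that never move right. For square boards, add rows of walls on top.

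(b) Let $M'$ have $m_0$ columns, and place $K=m_0^{\lceil 1/\varepsilon\rceil}$ copies of it side by side. Then $m=Km_0$ and $K\ge m^{1-\varepsilon}$. In every copy but the first, fill the initial hole with a *connector* agent whose target is the cell to its left. If $M'$ has a direct plan, then solving the copies from left to right gives a direct plan for the whole board.

Call a move *wasteful* if it takes an agent farther from its target. The cost of any plan is $d^*$ plus twice the number of its wasteful moves.

Suppose that no wasteful move has an endpoint in a certain copy. An agent can then cross a border of that copy only toward the side containing its target. So each border shared with another copy is crossed exactly once, by its connector. The hole thus spends a single interval of time in the copy, and the moves in this interval form a direct plan for $M'$.

If $M'$ has no direct plan, every copy is therefore touched by a wasteful move. A move touches at most two copies, so the cost is at least $d^*+K$. ∎

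Solvability of a sliding puzzle can be tested in polynomial time [14], so the hardness results for sliding puzzles persist when the input is promised to be solvable.

## 6 Direct MAPF on Two Rows

With two rows, there is no room to store an agent beside the belt. We show that this leaves almost no freedom in the order of the agents. We then combine local solutions by a crossing-sequence argument in the manner of Hennie [10].

Consider a $2\times m$ sliding puzzle. *Cut $j$* consists of the two edges between columns $j$ and $j+1$. Its *crossing sequence* in a plan lists the moves along these edges in order of time, each with its agent, row and direction.

**Lemma 5.** *For each cut, one can compute in time $O(m)$ at most two candidate lists such that the crossing sequence of every direct plan is one of them.*

*Proof.* In a direct plan, the agents whose start and target are separated by cut $j$ cross it once each, and no others cross it. Every crossing takes the hole to the other side. So the directions alternate, and the initial position of the hole determines the first direction.

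The rows alternate too. An agent that has just crossed cannot move before the next crossing, so a next crossing in the same row would send it back. Thus all rightward crossings use one row $\rho$, and all leftward crossings use the other.

We show that $\rho$ determines the order of the rightward crossings. The leftward ones are symmetric. Call an agent *eastbound* if its target column is right of its start column. If an eastbound agent enters a column that holds another one, then neither moves again. Indeed, the hole is then to their left, and it could enter their column only by moving one of them left.

Let $u$ and $v$ both cross cut $j$ rightward. If $u$ starts in a column right of that of $v$, then $v$ cannot catch up with $u$ before $u$ crosses. So $u$ crosses first.

Suppose instead that both start in column $i$, and let $u$ be the first to leave it. As before, $u$ crosses cut $j$ first. The hole has not been in column $i$ before $u$ leaves, so $u$ crosses cut $i$ in its start row. Then $v$ must cross cut $i$ in that row too. This uses up its only row change, so $v$ also crosses cut $j$ in that row. Hence $u$ is the one of the two that starts in row $\rho$.

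Each of the two choices of $\rho$ therefore gives at most one list. ∎

**Theorem 3.** *Whether a $2\times m$ sliding puzzle has a plan of cost $d^*$ can be decided in time $O(m^3)$.*

*Proof.* The *state* of a column consists of the contents of its two cells and, if both are occupied, the side on which the hole lies. A *history* of the column is a sequence of moves that leads from its initial state to its target state, each of one of three types:

1. An agent moves vertically into the empty cell, thereby reaching its target row.
2. An agent enters the empty cell from one side, after which the hole lies on that side.
3. An agent leaves the full column toward the side on which the hole lies.

Call two candidates for the cuts bordering a column *compatible* if some history of the column has them as its crossing sequences. At the ends of the board, we use the empty list for the missing cut.

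Compatibility is a reachability question. The numbers of crossings performed so far from the two lists determine the state, up to exchanging the two cells. So it can be decided in time $O(m^2)$. Dynamic programming from left to right then decides, in total time $O(m^3)$, whether one can choose a candidate for every cut so that consecutive candidates are compatible.

By Lemma 5, a direct plan gives such a choice. Conversely, given such a choice, fix a corresponding history for every column. Repeatedly perform the next move in the history of the column that contains the hole. If this move is a crossing, it is also the next move in the history of the neighboring column. That column is full, so its next move must be of type 3 across the same cut, and the two histories share the list for that cut.

When the history of the hole's column is exhausted, so are those of its neighbors, since their next moves would have to come from exhausted lists. The same follows for all columns, working outward. All agents are then at their targets. Every move has brought an agent closer to its target, so the plan is direct. ∎

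## 7 Conclusion

Deciding whether all agents can follow shortest paths remains NP-complete on three rows when there are no obstacles and only one empty vertex, and the reduction remains linear. For sliding puzzles on two rows, the same question has a polynomial-time algorithm.

### 7.1 Implications of the hardness result

Unless P = NP, every admissible polynomial-time heuristic for the three-row puzzle fails to improve on the Manhattan distance at some positions where that distance is not exact. Under the ETH, no pruning technique can bring even the first iteration of IDA* with the Manhattan distance down to time $2^{o(m)}$.

The construction also isolates a source of difficulty. Each agent changes rows at most once, and the walls confine that change to at most three consecutive columns. Most agents have no choice of path at all. The hardness comes from the lack of space: every agent that moves right past a column forces another to move left past it. This couples small local choices across the whole board, as equation (5) expresses.

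### 7.2 Future work

Theorem 3 concerns only the budget $d^*$. We do not know the complexity of the one-hole $2\times m$ puzzle with an arbitrary budget.

On three rows, searching all configurations takes time $2^{O(m\log m)}$, while our lower bound excludes $2^{o(m)}$. It would be interesting to know whether direct plans can be found in time $2^{O(m)}$. Finally, the gap in Corollary 2 is additive, and it leaves open whether the three-row puzzle has a polynomial-time approximation scheme.
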